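# SplitTrack: Low-rank approximation under adaptive updates in near-optimal memory

Claude

*Autonomous unpublished manuscript*

## Abstract

An $m\times n$ matrix built from a stream of additive updates can be approximated at rank $r$ in little more memory than its factors occupy, provided that the stream is fixed in advance. In learning, each update is computed from the current approximation, and this feedback breaks the standard sketches. We introduce SplitTrack, which maintains a $(1+\varepsilon)$-optimal rank-$r$ approximation when the updates depend arbitrarily on its earlier outputs. It runs in polynomial time and uses $\tilde O((m+n)r/\varepsilon+r^2/\varepsilon^{O(1)})$ memory, with polylogarithmic dependence on the number of updates. The leading term matches the lower bound for fixed streams up to logarithmic factors. To our knowledge, no earlier method improved on storing the whole matrix for long adaptive streams. As a consequence, low-rank training with error feedback does not need a dense copy of the weights.

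## 1 Introduction

Many learning procedures accumulate a large matrix from additive updates but only use a low-rank approximation of it. Examples are principal component analysis under insertions and deletions, and the training of low-rank weights. If the updates are fixed in advance, the memory required is well understood. An error within $1+\varepsilon$ of the best rank-$r$ error is achievable with $O((m+n)r/\varepsilon+\mathrm{poly}(r/\varepsilon))$ words (Boutsidis et al., 2016), and $\Omega((m+n)r/\varepsilon)$ bits are necessary (Clarkson & Woodruff, 2009).

The upper bound assumes that the updates are independent of the algorithm's random choices. A gradient evaluated at the current approximation violates this assumption. Existing guarantees under feedback restrict the updates, assume that the matrix has exactly low rank, or allow truncation errors to accumulate. The general remedies are to store all $mn$ entries or to keep an independent sketch for every round. This leaves a basic question open: *can a near-best rank-$r$ approximation be maintained under arbitrary feedback, in memory nearly proportional to its size?*

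In this paper, we answer the question affirmatively. Our method represents the approximation error as a sum of logarithmically many implicit matrices that do not cancel each other. Each summand is read through its own sketch, which is retired before anything it reveals can be used against it.

Our contributions are:

- An algorithm with $(1+\varepsilon)$ relative error against computationally unbounded adaptive updates, which reads each update once (Theorem 1).
- A bound in bits for integer streams, which is optimal up to logarithmic factors when the dimensions are large compared with $r/\varepsilon^{O(1)}$ (Theorem 2).
- A low-rank training scheme without a dense buffer, whose distance from dense stochastic gradient descent is controlled by the best rank-$r$ error of the dense iterates (Theorem 3).

## 2 Related Work

One-pass low-rank approximation of fixed streams relies on linear sketches (Clarkson & Woodruff, 2009; Boutsidis et al., 2016; Tropp et al., 2017). We use their two-sided sketch, and their strategy of finding subspaces of dimension about $r/\varepsilon$ before solving a small problem inside them. When the stream only appends rows, adaptivity can be handled deterministically (Ghashami et al., 2016) or by sampling (Braverman et al., 2021). For general updates, Feng & Woodruff (2023) recover exactly low-rank matrices against computationally bounded adversaries that see the algorithm's state.

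General robustness techniques pay for the number of times the answer changes (Ben-Eliezer et al., 2022; Hassidim et al., 2020). With deletions, this can be the length of the stream. Gribelyuk et al. (2026a) overcame this obstacle for the Euclidean norm and for heavy hitters, with further developments in Gribelyuk et al. (2026b,c). Woodruff & Zhou (2026) survey the area.

Gribelyuk et al. (2026a) is the closest work to ours. We take three ideas from it: a tree of sketches, corrections that remove the correlation between old and new updates, and a union bound over the few possible correction histories. We prove the version we need. Our outputs have $(m+n)r$ degrees of freedom, so even a quadratic overhead in the information revealed would cost more than the dense matrix. The new ingredients are single-use readers that avoid this overhead, an iteration on the residual that gives relative error, and a second kind of correction that gives the $1/\varepsilon$ dependence. The last is an energy-decrement argument in the spirit of Frieze & Kannan (1999) and Hardt & Rothblum (2010).

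Dynamical low-rank approximation (Koch & Lubich, 2007) updates the factors directly. Our output step follows the pattern of basis augmentation, coefficient update and truncation of Ceruti et al. (2022). Schotthöfer et al. (2024) carry out this pattern with one backward pass per training step. Their error bound requires nearly tangent gradients and contains the truncation tolerance divided by the step size. Bachmayr et al. (2025) control both rank and error for certain linear evolution equations by iterating over time subintervals. Lin et al. (2020) avoid accumulated compression errors in training by keeping a dense model beside the compressed one.

## 3 Tracking under feedback: what can go wrong

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Let $[M]_r$ be a best rank-$r$ approximation of $M$, and let $\tau(M)=\|M-[M]_r\|$.

Start from $M_0=Y_0=0\in\mathbb R^{m\times n}$. In round $t\le T$, an adversary chooses an update $\Delta_t$, and $M_t=M_{t-1}+\Delta_t$. The algorithm reads $\Delta_t$ and outputs the factors of a matrix $Y_t$ of rank at most $r$. The adversary sees all earlier outputs, but not the algorithm's coins. Its only constraint is $\|M_t\|\le R$. Updates to single entries, as in the turnstile model, are a special case.

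Three natural approaches fail in this model.

**Truncating after each update.** Let $r=1$ and $Y_t=[Y_{t-1}+\Delta_t]_1$. Take $\Delta_1=e_1e_1^\top$ and $\Delta_t=\frac12e_2e_2^\top$ afterwards. Then $Y_t=e_1e_1^\top$ in every round. The error is $(t-1)/2$, although $\tau(M_t)\le1$. Projecting the updates onto the tangent space at $Y_{t-1}$ loses the second direction in the same way.

**Reusing one sketch.** Let $m=n$. Store $M\Omega$ and $\Psi^\top M$ for Gaussian matrices $\Omega$ and $\Psi$, where $\Omega$ has $s<n$ columns and $\Psi$ has at least $s$. Output $[Q(\Psi^\top Q)^+\Psi^\top M]_r$, where $Q$ is an orthonormal basis of the range of $M\Omega$.

Suppose the adversary knows a proper subspace $\mathcal V$ of $\operatorname{range}\Omega$, initially $\{0\}$, and makes $M$ the projector onto $\mathcal V^\perp$. Then $Q$ spans $\operatorname{range}\Omega\cap\mathcal V^\perp$. Almost surely the matrix being truncated maps $Q$ to $Q$, so the output is nonzero and its columns enlarge $\mathcal V$. After at most $s$ rounds, $\mathcal V=\operatorname{range}\Omega$. Now $M=vv^\top$ with $v\perp\mathcal V$ produces the output $0$. Hardt & Woodruff (2013) give attacks on general linear sketches for norm estimation.

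**Using one sketch per time block.** If $M=Z_1+Z_2$ and the blocks are sketched separately, the error scales with $\|Z_1\|+\|Z_2\|$. When the blocks nearly cancel, this is far larger than $\|M\|$, which may itself be far larger than $\tau(M)$.

Our method closes both gaps in the third approach.

## 4 The proposed method

SplitTrack stores an explicit rank-$r$ matrix $A$, called the anchor. The residual $X=M-A$ is held implicitly in two *splitting trees*. At every query, a splitting tree of height $H$ arranges that
$$X=z_H+\dots+z_1+z_0,\qquad \sum_h\|z_h\|^2\le\tfrac43\left(\|X\|^2+\delta_0^2\right),$$
where $\delta_0$ is a small tolerance. Only sketches of the matrices $z_h$ are stored. The *range tree* returns a low-rank matrix close to $X$ in spectral norm. The *core tree* receives orthonormal bases $U,V$ and returns an estimate of $UU^\top XVV^\top$. Both trees are specified in Appendix B.

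**Algorithm 1: One round of SplitTrack.** Initially $A=0$ and both trees hold $0$.

1. **Absorb the update.** Add $\Delta_t$ to both trees.
2. **Refine the anchor.** Repeat the following $J$ times. Obtain $\widehat X$ from the range tree and compute $A'=[A+\widehat X]_r$. Add $A-A'$ to both trees and set $A\leftarrow A'$.
3. **Augment the bases.** Obtain $\widehat X$ from the range tree. Let $U$ be an orthonormal basis for the columns of $A$ and $\widehat X$ together, and let $V$ be one for their rows.
4. **Estimate the coefficients and truncate.** Obtain $G$ from the core tree with arguments $U,V$. Output $Y_t=[A+G]_r$.

All explicit matrices are kept in factored form. The factors of $A'$ may be rounded, provided that $A'$ moves by at most $\delta_0$. The *basic variant* has no core tree and outputs $Y_t=A$ after step 2.

### 4.1 Parameter choice

Given $\varepsilon,p\in(0,1)$ and $0<\delta\le R$, set
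$$\delta_0=\delta/5,\qquad B=5R,\qquad J=\lceil\log_2(B/\delta_0)\rceil,\qquad H=\lceil\log_2(T(J+1))\rceil .$$
Let $\theta=\sqrt\varepsilon/6$ in the full method and $\theta=\varepsilon/6$ in the basic variant. The range tree has rank parameter $k=\lceil4Hr/\theta^2\rceil$.

Each tree also has an accuracy parameter $\gamma$. It is the largest power of two not exceeding $1/(8H)$ for the range tree, and not exceeding $\varepsilon/(104H)$ for the core tree.

### 4.2 Analysis

A word holds one number, and arithmetic and singular value decompositions are exact. The notation $\tilde O$ hides powers of $\log(2mnTR/(\varepsilon\delta p))$.

**Theorem 1 (Approximation under feedback).** *Against every adaptive adversary, with probability at least $1-p$, each variant satisfies*
$$\|M_t-Y_t\|\le(1+\varepsilon)\,\tau(M_t)+\delta\qquad\text{for all }t\le T .$$
*The basic variant uses $\tilde O((m+n)r/\varepsilon^2)$ words. The full method uses*
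$$\tilde O\!\left(\frac{(m+n)r}{\varepsilon}+\frac{r^2}{\varepsilon^8}\right)$$
*words. The time per round is polynomial in these bounds. The basic variant accesses $\Delta_t$ only through products of $\Delta_t$ and $\Delta_t^\top$ with $\tilde O(r/\varepsilon^2)$ vectors, all chosen before $\Delta_t$ arrives.*

Appendix D contains the proof. No spectral gap or bound on the condition number is needed. For integer streams, the additive term can be removed and the state has finite precision.

**Theorem 2 (Integer streams).** *Suppose the updates are integer matrices and $R\ge1$. There is an algorithm that, against every adaptive adversary and with probability at least $1-p$, satisfies $\|M_t-Y_t\|\le(1+\varepsilon)\tau(M_t)$ for all $t\le T$. It obeys the word and time bounds of Theorem 1 with $\delta=\varepsilon/8$. The state it carries between rounds has*
$$\tilde O\!\left(\min\left\{\frac{(m+n)r}{\varepsilon^2},\ \frac{(m+n)r}{\varepsilon}+\frac{r^2}{\varepsilon^{10}}\right\}\right)\ \text{bits}.$$

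Appendix E contains the proof. Clarkson & Woodruff (2009) show that $\Omega((m+n)r/\varepsilon)$ bits are needed even for fixed streams, when $\min(m,n)$ exceeds $r/\varepsilon$ by a sufficiently large logarithmic factor. In that range, Theorem 2 is optimal up to logarithmic factors whenever $\varepsilon$ is constant or $m+n\ge r/\varepsilon^9$.

We next apply the method to training. Let $g_1,\dots,g_T$ be mini-batch gradient maps, chosen independently of the algorithm's coins. Dense training with step size $\lambda$ computes $W_t=W_{t-1}-\lambda g_t(W_{t-1})$ from $W_0=0$. We instead feed $\Delta_t=-\lambda g_t(Y_{t-1})$ to SplitTrack. This is the feedback recursion of Lin et al. (2020) with a near-optimal rank-$r$ compressor, but its dense model $M_t$ is never stored.

**Theorem 3 (Training without a dense copy).** *Suppose each $g_t$ is $L$-Lipschitz and bounded in norm by $g_{\max}$. Take $R=\max\{\delta,\lambda Tg_{\max}\}$. With probability at least $1-p$, for all $t\le T$,*
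$$\|Y_t-W_t\|\le e^{3L\lambda t}\Big((1+\varepsilon)\max_{s\le t}\tau(W_s)+\delta\Big).$$

Appendix F contains the proof. The gradients need not be nearly tangent, and they may change arbitrarily between mini-batches. For a fixed horizon $\lambda t$, the prefactor does not grow as $\lambda\to0$.

All three theorems rest on the following guarantee for the trees. In it, $\tilde O$ hides powers of $H$ and of the logarithms of the other parameters.

**Proposition 1 (Splitting).** *Let $H\ge1$ and $0<\delta_0\le B$, and let $\gamma\le1/(8H)$ be a power of two. A tree starts from $X=0$ and receives updates and at most $2^H$ queries. Its caller sees the answers but not the tree's coins. With probability at least $1-p/2$, the following holds at every query before the first one at which $\|X\|>B$.*

*(i) A range tree with parameter $k$ returns $\widehat X$ of rank $\tilde O(k)$ with*
$$\|X-\widehat X\|_2\le2\sqrt{H/k}\,(\|X\|+\delta_0).$$
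*It uses $\tilde O((m+n)k\gamma^{-4}+\gamma^{-8})$ words.*

*(ii) A core tree with parameter $d\ge1$ accepts orthonormal $U,V$ whose numbers of columns have product at most $d$. Writing $P(Z)=UU^\top ZVV^\top$, it returns $G\in\operatorname{range}P$ with*
$$\|P(X)-G\|\le13\gamma H\,(\|X\|+\delta_0).$$
*It uses $\tilde O(d\gamma^{-6}+\gamma^{-8})$ words, plus scratch space proportional to $m+n$ and the size of $U,V$.*

Appendix C contains the proof.

## 5 Conclusion

We have shown that feedback changes the leading-order memory cost of streaming low-rank approximation by at most logarithmic factors. The powers of the logarithms are large, and we make no claim of practical efficiency. It remains open whether the additive term $r^2/\varepsilon^{O(1)}$ can be removed while keeping the leading term $(m+n)r/\varepsilon$.

## A Sketches for fixed matrices

We use two standard sketches. The first is due to Alon et al. (1999), in the product form of Indyk & McGregor (2008). The second is the two-sided sketch of Clarkson & Woodruff (2009) and Tropp et al. (2017).

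**Lemma 1 (Scalar sketch).** *For $\eta,q\in(0,\frac12]$, there is a random linear map $S$ whose description and values take $O(\eta^{-2}\log(1/q))$ words, with the following property. For fixed $Z,Z'$, an estimate $\langle Z,Z'\rangle_S$ computed from $S(Z)$ and $S(Z')$ satisfies*
$$|\langle Z,Z'\rangle_S-\langle Z,Z'\rangle|\le\eta\|Z\|\|Z'\|$$
*with probability at least $1-q$. Moreover, $\|Z\|_S^2:=\langle Z,Z\rangle_S$ is nonnegative.*

*Proof.* Let $u,v$ be independent vectors, each with 4-wise independent uniform signs generated from a short seed. Put $\xi(Z)=u^\top Zv$. Then $\mathbb E\,\xi(Z)\xi(Z')=\langle Z,Z'\rangle$. The inequality $\mathbb E(u^\top x)^4\le3\|x\|^4$, its analogue for $v$, and Cauchy–Schwarz give
$$\mathbb E\,\xi(Z)^4\le3\,\mathbb E\|Zv\|^4=3\sum_{i,j}\mathbb E\,(Zv)_i^2(Zv)_j^2\le9\|Z\|^4 .$$
Hence $\xi(Z)\xi(Z')$ has variance at most $9\|Z\|^2\|Z'\|^2$. Take the median of $O(\log(1/q))$ averages, each of $O(\eta^{-2})$ independent copies. ∎

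**Lemma 2 (Range sketch).** *For $k\ge1$ and $q\in(0,\frac12]$, there are random sign matrices $\Omega,\Psi$ with $O(k+\log(1/q))$ columns, with the following property. For fixed $Z$, a matrix $\widehat Z$ of rank $O(k+\log(1/q))$ computed from $Z\Omega$ and $\Psi^\top Z$ satisfies $\|Z-\widehat Z\|_2\le\|Z\|/\sqrt k$ with probability at least $1-q$.*

*Proof.* We use two facts about a matrix $\Gamma$ with $s$ columns and independent uniform signs. They are Theorem 3.2 of Rudelson & Vershynin (2013) and Theorem 5.39 of Vershynin (2012). There are an absolute constant $c>0$ and an absolute integer $C\ge1$ such that, for fixed $F$ and fixed orthonormal $Q$ with at most $s/C$ columns,
$$\|F\Gamma\|_2\le C(\|F\|+\sqrt s\,\|F\|_2),\qquad \sigma_{\min}(\Gamma^\top Q)\ge\sqrt s/2 \tag{1}$$
with probability at least $1-4e^{-cs}$.

Let $a=\lceil C'(k+\log(1/q))\rceil$. Take independent $\Omega$ and $\Psi$ with $Ca$ and $C^2a$ columns. Let $V_a$ contain the top $\min(a,n)$ right singular vectors of $Z$. Put $Z_\perp=Z(I-V_aV_a^\top)$, so that $\|Z_\perp\|_2\le\|Z\|/\sqrt a$. By (1), the matrix
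$$Z-Z\Omega(V_a^\top\Omega)^+V_a^\top=Z_\perp-Z_\perp\Omega(V_a^\top\Omega)^+V_a^\top$$
has spectral norm $O(\|Z\|/\sqrt a)$. Let $Q$ be an orthonormal basis of the range of $Z\Omega$, and let $F=(I-QQ^\top)Z$. Multiplying the display by $I-QQ^\top$ gives $\|F\|_2=O(\|Z\|/\sqrt a)$. Also $\|F\|\le\|Z\|$.

Set $\widehat Z=Q(\Psi^\top Q)^+\Psi^\top Z$. Condition on $\Omega$ and apply (1) to $\Psi$. Then
$$Z-\widehat Z=F-Q(\Psi^\top Q)^+\Psi^\top F$$
has spectral norm $O(\|Z\|/\sqrt a)$. A large enough constant $C'$ gives the claim. ∎

## B Algorithm for the splitting trees

Set
$$N=2^H,\qquad \beta=\frac{\gamma\delta_0}{2},\qquad K=1+\left\lceil\frac4{\gamma^2}\ln\frac{2^{H+1}B}{\beta}\right\rceil,\qquad q=\frac{p}{4(K+2)^{H+1}} .$$

**Kits.** A *kit* consists of $K+2$ independent sketches: one *monitor* and $K+1$ *readers*, numbered $0,\dots,K$.

| Sketch | Type | Parameter | Failure probability per estimate |
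|---|---|---|---|
| Monitor | scalar | $\eta=\gamma^2/4$ | $q/(2(N+K+1)^{K+2})$ |
| Reader in a range tree | range | $k$ | $q$ |
| Reader in a core tree | scalar | $\eta=\gamma/\sqrt d$ | $q/(N(d+1))$ |

**Nodes.** At most one node of each height $H,\dots,0$ is active. A node owns a kit and represents its *input* as a sum $y=z+w$ of two $m\times n$ matrices. The input of the root is $X$. The input of any other node is its parent's $w$.

A new node starts with $z=y$ and $w=0$. If its height is positive, it draws $K+2$ *spare kits* for its future children. A node stores the sketches of $z$ and $w$ under its own kit, and the sketches of $w$ under every unused spare kit. It can therefore give a new child the sketches of that child's input. The root is created at the start, when $X=0$.

**Updates.** An update to $X$ is added to $w$ in every active node.

**Corrections.** A *correction by $D$* replaces $(z,w)$ with $(z-D,w+D)$. The matrix $D$ is always either a multiple of $w$ or explicitly known, so all stored sketches can be adjusted by linearity. After $j$ corrections, the node's *current reader* is reader $j$.

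**Algorithm 2: A query at a node of height $h\ge1$.** Let $S$ be the node's monitor and $S'$ its current reader.

1. If $\|z\|_S\le\beta$, go to line 4.
2. If $\|z+\gamma w\|_S^2\le(1-\gamma^2)\|z\|_S^2$, correct by $D=-\gamma w$ and return to line 1.
3. In a core tree only, form
$$G(z)=\sum_{i,j}\langle z,U_iV_j^\top\rangle_{S'}\,U_iV_j^\top,$$
where $U_i,V_j$ are the columns of $U,V$. If $\|G(z)\|>4\gamma\|z\|_{S'}$, correct by $D=G(z)$ and return to line 1. The factors of $D$ may be rounded, provided that $\|D-G(z)\|\le\gamma^2\beta/2$.
4. Start a new child if there is none, if this query caused a correction at this node, or if the present child has served $2^{h-1}$ queries. To do so, discard the present child and its descendants, and create a child with input $w$ from the next spare kit.
5. Pass the query to the child.

Queries start at the root. The tree halts if a node attempts more than $K$ corrections.

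A node of height $h$ serves at most $2^h$ queries. It creates one initial child, at most $K$ children because of corrections, and at most one because a child has used up its queries. The spare kits therefore suffice.

**Answers.** The node of height $0$ is new at every query, so its $w$ is zero. Writing $z_h$ for the matrix $z$ at height $h$, we have $X=\sum_{h=0}^Hz_h$ at the end of a query. A range tree returns $\widehat X=\sum_h\widehat z_h$, where each $z_h$ is decoded by its node's current reader. A core tree returns $G(z_0)$, computed by reader $0$ of the node of height $0$.

## C Proof of Proposition 1

We stop the run just before the first query with $\|X\|>B$. Call an estimate *wrong* if it violates the accuracy in Lemma 1 or Lemma 2. Steps 1–3 concern the run before the first wrong estimate. Step 4 bounds the probability that there is one.

**Step 1 – Each node makes at most $K$ corrections.** A correction requires $\|z\|_S>\beta$, and hence $\|z\|\ge\beta/2$. We claim that every correction satisfies
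$$\|z-D\|^2\le(1-\gamma^2/2)\|z\|^2. \tag{2}$$
For line 2, this follows from
$$\frac{(1-\gamma^2)(1+\gamma^2/4)}{1-\gamma^2/4}\le1-\frac{\gamma^2}{2}.$$

For line 3, the matrices $U_iV_j^\top$ form an orthonormal basis of $\operatorname{range}P$, and there are at most $d$ of them. Since $\gamma\le1/8$,
$$\|G(z)-P(z)\|\le\gamma\|z\|,\qquad \tfrac78\|z\|^2\le\|z\|_{S'}^2\le\tfrac98\|z\|^2. \tag{3}$$
If line 3 makes a correction, then $\|G(z)\|\ge3\gamma\|z\|$, so $\|P(z)\|\ge2\gamma\|z\|$. It follows that
$$\|z-G(z)\|^2=\|z\|^2-\|P(z)\|^2+\|P(z)-G(z)\|^2\le(1-3\gamma^2)\|z\|^2 .$$
Rounding adds at most $\gamma^2\beta/2\le\gamma^2\|z\|$ to the norm. Thus $\|z-D\|\le(1-\gamma^2/2)\|z\|$, which implies (2).

In particular, $\|z\|$ never exceeds its initial value. Since $\|w\|\le\|y\|+\|z\|$, induction from the root shows that a node of height $h$ has $\|y\|,\|z\|\le2^{H-h}B$ at all its queries. If it attempts correction number $j+1$, then
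$$\beta^2/4\le e^{-j\gamma^2/2}(2^HB)^2 .$$
This gives $j+1\le K$, so the tree does not halt.

**Step 2 – The summands do not cancel.** Consider a node when it reaches line 4.

If it arrives from line 1, then $\|z\|\le2\beta=\gamma\delta_0$. Therefore
$$2\langle z,w\rangle\ge-\gamma\|w\|^2-\|z\|^2/\gamma\ge-\gamma\|w\|^2-\gamma\delta_0^2 .$$
Otherwise the test in line 2 has just failed, and
$$\|z+\gamma w\|^2\ge(1-\gamma^2)\frac{1-\gamma^2/4}{1+\gamma^2/4}\|z\|^2\ge\left(1-\tfrac32\gamma^2\right)\|z\|^2 .$$
Expanding the left side gives $2\langle z,w\rangle\ge-\frac32\gamma\|z\|^2-\gamma\|w\|^2$. In both cases,
$$(1-2\gamma)(\|z\|^2+\|w\|^2)\le\|y\|^2+\gamma\delta_0^2 .$$

Let $y_h$ be the input at height $h$. The matrix $w$ at height $h$ is $y_{h-1}$, and $y_0=z_0$. Induction on $h$ yields
$$\sum_{i\le h}\|z_i\|^2\le(1-2\gamma)^{-h}\left(\|y_h\|^2+h\gamma\delta_0^2\right).$$
Since $\gamma H\le1/8$, we have $(1-2\gamma)^H\ge3/4$. Taking $h=H$ and applying Cauchy–Schwarz, we obtain
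$$\sum_{h=0}^H\|z_h\|^2\le\tfrac43(\|X\|^2+\delta_0^2),\qquad \sum_{h=0}^H\|z_h\|\le2\sqrt H\,(\|X\|+\delta_0). \tag{4}$$

**Step 3 – The answers are accurate.** In a range tree, $\|X-\widehat X\|_2\le\sum_h\|z_h\|/\sqrt k$. Together with (4), this gives the error bound in (i). The rank of $\widehat X$ is $O(H(k+\log(1/q)))$.

In a core tree, a node of height $h\ge1$ either has $\|z_h\|\le\gamma\delta_0$ or has just failed the test in line 3. In the latter case, (3) gives
$$\|P(z_h)\|\le\left(4\sqrt{9/8}+1\right)\gamma\|z_h\|\le6\gamma\|z_h\| .$$
Using (3) at height $0$ as well, and then (4),
$$\|P(X)-G(z_0)\|\le6\gamma\sum_{h=0}^H\|z_h\|+H\gamma\delta_0\le13\gamma H(\|X\|+\delta_0).$$

**Step 4 – Wrong estimates are unlikely.** Identify each possible node by the indices of the spare kits on its path from the root. There are at most $2(K+2)^H$ possible nodes. For the analysis, draw all their kits in advance. This gives at most $2(K+2)^{H+1}$ independent sketches.

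Fix one sketch. Condition on all the others and on the caller's coins. The fixed sketch affects the rest of the run only through the *replies* described below. Its replies so far therefore determine the matrices on which it is next evaluated, by a rule that does not otherwise depend on the sketch. We bound the probability that it produces the first wrong estimate by counting reply sequences.

- *A monitor.* One pass through lines 1–2 evaluates at most two norms. The reply is "small", "correct" or "neither". Before the first wrong estimate there are at most $N+K$ replies, and at most $K$ of them are "correct". After a reply "small", the matrix $z$ never changes, so every later reply is "small". A sequence is thus specified by its length, the positions of "correct", and the position of the first "small", if any. There are at most $(N+K+1)^{K+2}$ sequences. Each determines at most two fixed matrices, so the union bound gives probability at most $q$.

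- *A reader in a range tree.* The reply is $\widehat z$. The reader has had no influence on the run before its first use, so the matrix $z$ at that moment is fixed. Any change to $z$ retires the reader. All later uses therefore repeat the same estimate, and the probability is at most $q$.

- *A reader in a core tree.* At height $0$ it is used once. At positive height, the reply is either "no correction" or a matrix $D$, and the latter retires the reader. Every use is therefore preceded by between $0$ and $N-1$ replies, all equal to "no correction". Each use involves at most $d+1$ estimates, so the probability is at most $q$.

Summing over all sketches, a wrong estimate occurs with probability at most $2(K+2)^{H+1}q=p/2$.

**Step 5 – Memory.** At most $O(HK)$ kits are stored at any time, and $K=\tilde O(\gamma^{-2})$. A monitor takes $\tilde O(\gamma^{-4}K)=\tilde O(\gamma^{-6})$ words. Each of the $K+1$ readers in a kit takes $\tilde O((m+n)k)$ words in a range tree and $\tilde O(d\gamma^{-2})$ words in a core tree. Multiplying gives the stated bounds. The coefficients of $G(z)$ are computed one at a time, with sign vectors regenerated from their seeds. ∎

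## D Approximation under feedback

We first record two deterministic facts.

**Lemma 3 (Perturbed truncation).** *Let $\mathcal K$ be a set of matrices of rank at most $r$, and let $Y$ minimize $\|M+E-Y\|$ over $\mathcal K$. For every $Y^\circ\in\mathcal K$,*
$$\|M-Y\|\le\|M-Y^\circ\|+2\kappa,\qquad\text{where }\kappa=\min\{\|E\|,\sqrt{2r}\,\|E\|_2\}.$$

*Proof.* Expand $\|M+E-Y\|^2\le\|M+E-Y^\circ\|^2$. Since $Y-Y^\circ$ has rank at most $2r$,
$$\|M-Y\|^2-\|M-Y^\circ\|^2\le2\langle E,Y-Y^\circ\rangle\le2\kappa\|Y-Y^\circ\|\le2\kappa\left(\|M-Y\|+\|M-Y^\circ\|\right).$$
Divide by the last bracket. If it vanishes, the claim is trivial. ∎

**Lemma 4 (The augmented bases suffice).** *Let $P(Z)=UU^\top ZVV^\top$ with $U,V$ orthonormal. Suppose some $\widetilde M\in\operatorname{range}P$ satisfies $\|M-\widetilde M\|_2\le\rho$. Then some $Y^\circ\in\operatorname{range}P$ of rank at most $r$ satisfies*
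$$\|M-Y^\circ\|^2\le\tau(M)^2+2r\rho^2 .$$

*Proof.* The hypothesis gives $\|(I-UU^\top)M\|_2\le\rho$ and $\|M(I-VV^\top)\|_2\le\rho$. Let $V_*$ contain the top $r$ right singular vectors of $M$, and put $Z=UU^\top MV_*V_*^\top$. Then
$$\|M-Z\|^2=\tau(M)^2+\|(I-UU^\top)MV_*\|^2\le\tau(M)^2+r\rho^2 .$$
Let $\Pi$ be the orthogonal projector onto the column space of $Z$. This space lies in the range of $U$ and has dimension at most $r$. The matrix $Y^\circ=\Pi MVV^\top$ lies in $\operatorname{range}P$, and
$$\|M-Y^\circ\|^2=\|M-\Pi M\|^2+\|\Pi M(I-VV^\top)\|^2\le\|M-Z\|^2+r\rho^2 .\qquad∎$$

**Proof of Theorem 1.** Each tree receives at most $T(J+1)\le2^H$ queries. Apply Proposition 1 to each tree, regarding the adversary and the rest of the algorithm as its caller. With probability at least $1-p$, the conclusions hold for both. We work on this event. By the choice of $k$, the range tree gives
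$$\|X-\widehat X\|_2\le\frac{\theta}{\sqrt r}\,(\|X\|+\delta_0) \tag{5}$$
as long as $\|X\|\le B$ has held at every query.

**Step 1 – The anchor.** We show by induction on $t$ that $\|X\|\le B$ at every query, and that after refinement
$$\|M_t-A\|\le(1+6\theta)\,\tau(M_t)+4\delta_0 . \tag{6}$$
This holds for $t=0$. The right side of (6) is at most $3R$, and $\|\Delta_t\|\le2R$. Refinement in round $t$ therefore starts with $\|X\|\le5R=B$.

Write $\tau=\tau(M_t)$. Let $e$ and $e'$ be the values of $\|M_t-A\|$ before and after one refinement. We have $A+\widehat X=M_t+(\widehat X-X)$. Lemma 3, inequality (5) and the rounding allowance give
$$e'\le\tau+3\theta(e+\delta_0)+\delta_0\le\tau+\tfrac32\delta_0+3\theta e ,$$
where we used $3\theta\le\frac12$. In particular, $e\le B$ implies $e'\le B$. After $J$ refinements, the error is at most
$$\frac{\tau+\frac32\delta_0}{1-3\theta}+2^{-J}B\le(1+6\theta)\tau+4\delta_0 .$$
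This proves (6), and the remaining queries of the round have $\|X\|\le3R$. With $\theta=\varepsilon/6$, inequality (6) is the guarantee for the basic variant.

**Step 2 – The bases.** In the full method, put $\bar\tau=\tau+\delta/2$. By (6), $\|X\|+\delta_0\le2\tau+5\delta_0=2\bar\tau$. The matrix $A+\widehat X$ from step 3 of Algorithm 1 lies in $\operatorname{range}P$. By (5), its spectral distance from $M_t$ is at most $2\theta\bar\tau/\sqrt r$. Lemma 4 provides $Y^\circ\in\operatorname{range}P$ of rank at most $r$ with
$$\|M_t-Y^\circ\|\le\bar\tau\sqrt{1+8\theta^2}\le(1+\varepsilon/9)\,\bar\tau .$$

**Step 3 – The coefficients.** Put $E=G-P(X)$. Proposition 1(ii) gives $\|E\|\le26\gamma H\bar\tau\le\varepsilon\bar\tau/4$. Since $A$ and $E$ lie in $\operatorname{range}P$, we have $A+G=P(M_t+E)$. By Pythagoras, $Y_t=[A+G]_r$ minimizes $\|M_t+E-Y\|$ over the matrices of rank at most $r$ in $\operatorname{range}P$. Lemma 3 now gives
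$$\|M_t-Y_t\|\le\left(1+\frac\varepsilon9+\frac\varepsilon2\right)\bar\tau\le(1+\varepsilon)\tau+\delta .$$

**Step 4 – Resources.** The range tree has $1/\gamma=O(H)$, so it uses $\tilde O((m+n)r/\theta^2)$ words. All explicit factors have $\tilde O(r/\theta^2)$ columns. They are orthonormalized and truncated within the same space, using QR decompositions and a small SVD.

In the full method, we can thus take $d=\tilde O(r^2/\varepsilon^2)$. The core tree has $1/\gamma=O(H/\varepsilon)$, so it uses $\tilde O(r^2/\varepsilon^8)$ words. A query makes $O(HK)$ passes through Algorithm 2, each in polynomial time.

Finally, $\Delta_t$ is applied only to sketches that exist at the start of the round, since newly drawn spare kits start at zero. In the basic variant, these sketches involve $\tilde O(r/\varepsilon^2)$ vectors in total. ∎

## E Integer streams

**Proof of Theorem 2.** Run the variant with the smaller bit bound, using accuracy $\varepsilon/3$, tolerance $\delta=\varepsilon/8$ and failure probability $p/2$. Denote its output by $Y$.

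**Step 1 – Removing the additive term.** Keep an additional scalar sketch $S$ of $M_t$, with accuracy $1/2$ and failure probability $p/(2T)$. Let $M'$ be the entrywise rounding of $Y$ to integers. Its entries can be generated one at a time, so we can compute $S(M')$ and $\|M'-Y\|$. If $\|M_t-M'\|_S=0$ and $\|M'-Y\|<1/2$, output $[M']_r$. Otherwise output $Y$. For the purposes of Theorem 1, this post-processing is part of the adversary.

An accurate estimate $\|M_t-M'\|_S$ vanishes exactly when $M_t=M'$. Until its first wrong estimate, the run therefore agrees with a run in which this equality is tested exactly. That run does not depend on $S$. A union bound shows that all $T$ tests are right with probability at least $1-p/2$.

In the first branch, $M'=M_t$ and the output is optimal. It can also be computed in small space. Suppose $M_t$ has rank $r+j$ with $j\ge1$. The product of its nonzero squared singular values is, up to sign, a nonzero coefficient of the characteristic polynomial of $M_t^\top M_t$. It is therefore at least $1$. Since $\tau(M_t)<1/2$, we get $1\le R^r2^{-j}$, so $j\le r\log_2R$. Gram–Schmidt on the columns of $M'$ then factors it in $\tilde O((m+n)r)$ words.

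In the second branch, $\|M_t-Y\|\ge1/2$, since otherwise $M'=M_t$ and the first branch would apply. Hence
$$\|M_t-Y\|\le(1+\varepsilon/3)\,\tau(M_t)+(\varepsilon/4)\|M_t-Y\| .$$
Rearranging gives $\|M_t-Y\|\le(1+\varepsilon)\tau(M_t)$.

**Step 2 – Counting bits.** Write each anchor, and each correction from line 3 of Algorithm 2, as a product of two factors, one of them orthonormal. Round both factors to multiples of $2^{-b}$. These matrices have norm $O(2^HB)$, so some $b=\tilde O(1)$ meets both rounding allowances. Every update to a tree and every explicit correction then has entries in $2^{-2b}\mathbb Z$.

A node's $w$ starts at zero, receives such matrices, and is multiplied by $1-\gamma$ at most $K$ times. Its $z$ starts as its parent's $w$, or as zero at the root, and changes only by corrections. Since $1/\gamma$ is an integer, both matrices have entries in $2^{-2b}\gamma^K\mathbb Z$.

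Their norms between rounds are $O(2^HB)$. This follows from Step 1 of Appendix C, because at most one anchor change, of norm at most $2B$, follows the last query of a round. All sketches have coefficients $\pm1$. Each stored value is therefore represented exactly by $\tilde O(K)$ bits, and the algorithm may halt on overflow.

This is $\tilde O(1)$ bits per word in the range tree and $\tilde O(\varepsilon^{-2})$ bits per word in the core tree. The anchor, the seeds and the additional sketch fit within the same bounds. Multiplying by the word counts in Appendix D completes the proof. ∎

## F Training without a dense copy

**Proof of Theorem 3.** We have $\|M_t\|\le\lambda Tg_{\max}\le R$, so Theorem 1 applies. Work on its success event and fix $t$. Put
$$\omega=(1+\varepsilon)\max_{s\le t}\tau(W_s)+\delta,\qquad a_s=\|M_s-W_s\|,\qquad b_s=3a_s+\omega .$$
The function $\tau$ is the distance to a set, so it is 1-Lipschitz. For $s\le t$,
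$$\|Y_s-W_s\|\le a_s+(1+\varepsilon)\left(\tau(W_s)+a_s\right)+\delta\le b_s .$$
For $s<t$, the two recursions give
$$a_{s+1}\le a_s+\lambda\|g_{s+1}(Y_s)-g_{s+1}(W_s)\|\le a_s+\lambda Lb_s .$$
Thus $b_{s+1}\le(1+3\lambda L)b_s$. Since $b_0=\omega$, we conclude that $\|Y_t-W_t\|\le b_t\le e^{3L\lambda t}\omega$. ∎
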